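\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\def\eps{\varepsilon}
\def\X{{\bf X}}
\def\bmu{{\boldsymbol\mu}}
\def\one{{\bf 1}}

\title{\bf A Note on the Detection Floor of Scale Invariant\\ Two Sample Mean Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We test the equality of two mean vectors whose coordinates have unknown, unrestricted variances. The coordinates are independent or finitely dependent, with kurtosis at most $K\ge3$ and a bounded standardized moment of order $q\ge4$. The sample sizes are comparable, and $m$ is the smaller one. We show that the smallest detectable average squared effect does not tend to zero as the dimension grows. Up to a power of $m$, it stops at
$\{(\sqrt K-1)/(\sqrt K+1)\}^{(1-1/q)m}$.
The lower bound holds for every test in every dimension. A scale and shift invariant leave-out test attains it once the dimension is at least $36^m$. We also characterize the optimal exponent at every exponential growth rate of the dimension.
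\end{abstract}

\section{Introduction}
Let $\X_{i1},\dots,\X_{in_i}$, $i=1,2$, be independent random samples from two $p$-variate populations with mean vectors $\bmu_i=(\mu_{ik})$ and unknown marginal variances $\sigma_{ik}^2$. The hypotheses are
\[
H_0:\bmu_1=\bmu_2\quad\mbox{against}\quad H_1:\bmu_1\ne\bmu_2 .
\]
Put $m=\min(n_1,n_2)$ and $\gamma=n_1/n_2$. We measure the size of an alternative by
\[
D=\frac1p\sum_{k=1}^p\min(\theta_k^2,1),\qquad
\theta_k=\frac{\mu_{1k}-\mu_{2k}}{(\sigma_{1k}^2+\gamma\sigma_{2k}^2)^{1/2}} .
\]
When all $|\theta_k|\le1$, $pD$ is the squared distance used by Feng and Sun (2015).

The tests of Bai and Saranadasa (1996) and Chen and Qin (2010) depend on the units of the coordinates. Dividing by sample variances removes this dependence, but adds a bias to each coordinate and so limits $p$. Srivastava, Katayama and Kano (2013), Feng et al.\ (2015) and Gregory et al.\ (2015) allow successively higher powers of $m$. Building on Park and Ayyala (2013), Feng and Sun (2015) estimate each variance without the observations in the numerator. Their statistic is scale and shift invariant, its null mean is zero whenever it exists, and they impose no relation between $p$ and $m$. For uncorrelated coordinates, their mean and variance formulas suggest that one can detect $D$ of order $1/(m\sqrt p)$, however large $p$ is. Recently Shu and Zhu (2026) justified a bootstrap for such statistics, for sub-Gaussian and possibly strongly dependent data with $\log p\le m^{a}$, $a<1/3$.

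We ask what any test can achieve when $p$ is unrestricted. Suppose that each coordinate has kurtosis at most $K$ and a bounded standardized $q$th moment, and that the coordinates are independent or finitely dependent. We prove that the detectable value of $D$ has a positive floor. Up to a power of $m$, the floor is
\begin{equation}\label{floor}
\rho^{(1-1/q)m},\qquad \rho=\frac{\sqrt K-1}{\sqrt K+1}.
\end{equation}
Feng and Sun fix the fourth and eighth moments of their innovations. Read as upper bounds on each coordinate, their moment conditions give $K=3+\Delta$ in their notation, $q=8$, and the floor $\rho^{7m/8}$. We also treat $p=e^{\beta m}$ for every $\beta$. There the detectable value of $D$ decays exponentially in $m$. We express the exponent exactly through a binomial extremal problem, and show that it has order $\min\{\beta,\sqrt{\beta/K},1/\sqrt K\}$.

The limits on the dimension in Fan, Hall and Yao (2007) and Kock and Preinerstorfer (2023) concern particular calibrations. The closest results that we know for arbitrary procedures are univariate. Bahadur and Savage (1956) showed that a mean cannot be tested without tail conditions. Hoeffding (1977) showed that the family of all mean zero laws is boundedly complete. Devroye et al.\ (2016) gave limits on the confidence levels that mean estimators can reach, and we borrow the rare atom used in such lower bounds. These results do not say what can be gained by pooling many coordinates. For that we use Chebyshev polynomials and their duality with mixtures, as Wu and Yang (2019) did for the support size; Polyanskiy and Wu (2019) treat this duality in general. Our use of the three circles theorem follows Moitra and Saks (2013) and Polyanskiy, Suresh and Wu (2017). The new step is a reduction, in both directions, between the testing problem and the binomial problem. It is this reduction that produces the power $1-1/q$.

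Section 2 gives the test and the theorems. Section 3 compares some values of the exponent. The proofs are in the appendix.

\section{The test and the floor}
Let $t_0=1-1/K$. For a function $g$ on $\{0,\dots,N\}$, write $E_t$ for expectation under the binomial$(N,t)$ law and put $G(t)=E_tg$. Then $G$ is a polynomial of degree at most $N$, and $G(1)=g(N)$.

The test depends on such a function $g$, with $N=m-3$, and on a level $M\ge1$. Fix a coordinate $k$ and let $Z_j=X_{1jk}-X_{2jk}$ for $j\le m$. Take the pilot scale $S=|Z_3|/\sqrt U$, where $U$ is uniform on $(0,1)$ and is drawn independently for each coordinate. Define
\begin{align*}
W_s&=g\big(\#\{j\ge4:|Z_j|\le s\}\big)\,\one\{|Z_j|\notin(s,m^4s]\mbox{ for all }j\ge4\},\\
H_k&=\psi(Z_1/S)\,\psi(Z_2/S)\,W_S,\qquad \psi(z)=z\one\{|z|\le M\},
\end{align*}
with $H_k=0$ if $Z_3=0$. For thresholds $x$ and $B$ specified in the appendix, we reject $H_0$ when
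\begin{equation}\label{test}
\sum_{k=1}^pH_k>xB\qquad\mbox{or}\qquad\sum_{k=1}^pH_k^2>xB^2 .
\end{equation}
This test is scale and shift invariant. As in Feng and Sun (2015), the scale is computed without $Z_1$ and $Z_2$, so that
\begin{equation}\label{cond}
E(H_k\mid S=s)=\{E\psi(Z_1/s)\}^2\,E(W_s).
\end{equation}
The weight $W_s$ is needed because a null law can put mass nearly $t_0$ in a tiny cluster. A sample from this cluster gives a pilot scale that is far too small, and it can look like a sample from any alternative. If $G$ is small on $[0,t_0]$, such samples are cancelled on average by samples that lie only partly in the cluster.

We work under the following conditions, with fixed constants $\gamma_0\ge1$, $K\ge3$, $q\ge4$, $L\ge K^{q/2-1}$ and $J\ge1$.
\begin{itemize}
\item[(A1)] $1/\gamma_0\le n_1/n_2\le\gamma_0$.
\item[(A2)] For all $i,k$, we have $0<\sigma_{ik}<\infty$, $E(X_{i1k}-\mu_{ik})^4\le K\sigma_{ik}^4$ and $E|X_{i1k}-\mu_{ik}|^q\le L\sigma_{ik}^q$.
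\item[(A3)] For each $k$ there are at most $J$ indices $l$, counting $k$, such that coordinates $k$ and $l$ are dependent in at least one population.
\end{itemize}
By H\"older's inequality, $L\ge K^{q/2-1}$ is necessary for (A2) to admit a law of kurtosis $K$. The choice $q=4$, $L=K$ bounds the kurtosis only. Condition (A3) covers independent coordinates and moving averages of fixed order.

Fix $\alpha\in(0,1)$. Let $\eps^*=\eps^*(n_1,n_2,p)$ be the infimum of those $\eps>0$ for which some test, possibly randomized, satisfies
\[
\sup_{H_0}P(\mbox{reject})+\sup_{D\ge\eps}P(\mbox{accept})\le\alpha .
\]
Both suprema are over populations satisfying (A2) and (A3). An empty supremum is zero, so $\eps^*\le1$. The test may use the fixed constants and need not be invariant. Unless called absolute, the positive constants $c,C,m_0$ depend only on $\alpha,\gamma_0,K,q,L,J$.

\begin{thm}\label{t1}
Assume (A1)--(A3) and $m\ge m_0$. Then
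\begin{align*}
\eps^*&\ge c\,m^{-5}\rho^{(1-1/q)m}\quad\mbox{for every }p\ge1,\\
\eps^*&\le m^{C}\rho^{(1-1/q)m}\qquad\mbox{for every }p\ge36^m .
\end{align*}
The upper bound is attained by a test of the form (\ref{test}).
\end{thm}

For a scale invariant test, the lower bound persists on the submodel where $\sigma_{1k}^2+\gamma\sigma_{2k}^2=1$ for all $k$, because every pair of populations can be rescaled into it. On that submodel, Chebyshev's inequality shows that the statistic of Chen and Qin (2010) detects $D\ge C/(m\sqrt p)$ for all $p$. The floor is therefore a cost of invariance. It also shows that exact unbiasedness is incompatible with uniform control of the variance and the signal.

\begin{cor}\label{c1}
Assume (A1) and $m\ge m_0$. Let $h$ be a statistic of one coordinate. Suppose that its variance is bounded over (A2), and that $E(h)\ge\min(\theta^2,1)$ throughout (A2). Then $\sup_{H_0}E(h)\ge c\,m^{-5}\rho^{(1-1/q)m}$.
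\end{cor}

To describe how the floor is approached, define for real $p\ge1$
\begin{equation}\label{delta}
\delta_N(p)^2=\min_{g:\,g(N)=1}\ \max_{0\le t\le t_0}\big\{G(t)^2+p^{-1}E_tg^2\big\}.
\end{equation}
This is a convex problem in $N$ variables. It involves the model only through $K$.

\begin{thm}\label{t2}
For each $\beta\in[0,\infty)$ the limit $I(\beta)=-\lim_{N\to\infty}N^{-1}\log\delta_N(e^{\beta N})$ exists. Under (A1)--(A3), if $m\to\infty$ and $m^{-1}\log p\to\beta$, then
\[
-\frac1m\log\eps^*\longrightarrow\min\Big\{\frac\beta2,\ \Big(1-\frac1q\Big)I(\beta)\Big\},
\]
and tests of the form (\ref{test}) attain this exponent. The right side lies between two absolute positive multiples of $\min\{\beta,\sqrt{\beta/K},1/\sqrt K\}$.
\end{thm}

We do not determine the power of $m$ in Theorem \ref{t1}, and we have no closed form for $I(\beta)$ at intermediate $\beta$. The lower bounds use independent coordinates, so they hold in any larger model. The upper bounds use (A3).

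\section{Numerical comparison}
The plainest weight is $g(j)=\one\{j=N\}$, which accepts a pilot scale only if it is at least as large as all of $|Z_4|,\dots,|Z_m|$. For large $p$, Lemma \ref{up} below then guarantees the exponent $(1-1/q)\log(1/t_0)$. No nonnegative $g$ gives more through that lemma, since $G(t_0)\ge t_0^N$ for every such $g$ with $g(N)=1$. The optimal weight changes sign. The table evaluates both exponents for $q=8$; no simulation is involved.
\begin{center}
\begin{tabular}{lcccc}\hline
$K$&3&4.5&9&25\\\hline
plain weight, $\frac78\log(1/t_0)$&0.355&0.220&0.103&0.036\\
optimal, $\frac78\log(1/\rho)$&1.152&0.896&0.607&0.355\\\hline
\end{tabular}
\end{center}
The value $4.5$ is the kurtosis of the gamma innovations simulated by Feng and Sun (2015). For large $K$, the ratio of the two exponents is asymptotic to $2\sqrt K$.

\appendix
\section*{Appendix: Proofs of Theorems 1 and 2}
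Throughout, $m$ is large. Markov's inequality for polynomials states that $\max_\mathcal{I}|P'|\le2(\deg P)^2|\mathcal{I}|^{-1}\max_\mathcal{I}|P|$ on an interval $\mathcal I$. If $\deg P\le2m$ and $|\mathcal I|\ge1/2$, it gives
\begin{equation}\label{markov}
\max_{{\rm dist}(t,\mathcal I)\le m^{-2}}|P(t)|\le C\max_\mathcal{I}|P|,\qquad
\max_\mathcal{I}|P|\le Cm^2\int_\mathcal{I}|P| .
\end{equation}
The first bound follows by iteration and Taylor's formula. The second holds because $|P|$ is at least half its maximum on an interval of length $c/m^2$.

We may specify $g$ by any statistic of at most $N$ Bernoulli$(t)$ trials. Conditioning on the sum of all $N$ trials preserves its mean and does not increase its second moment.

\begin{lemma}\label{low}
For every $p\ge1$, we have $\eps^*\ge c/(m\sqrt p)$ and $\eps^*\ge c\,m^{-5}\delta_m(p)^{1-1/q}$.
\end{lemma}

\noindent{\it Proof.} Write $[z]$ for the point mass at $z$, and let $A_*=([1]+[-1])/2$. All coordinates will be independent. In the larger sample (either one if $n_1=n_2$), every coordinate has law $A_*$ under both hypotheses. Only the laws in the other sample, of size $m$, will vary.

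For the first bound, compare $A_*$ with laws on $\{\pm1\}$ of mean $\pm u$, with independent fair signs across coordinates. The chi-square divergence of the resulting mixture satisfies
\[
1+\chi^2=\big\{\tfrac12(1+u^2)^m+\tfrac12(1-u^2)^m\big\}^p\le\exp(pm^2u^4/2).
\]
Take $u^2=c/(m\sqrt p)$ with $c$ small. The second bound takes four steps.

\medskip\noindent{\it Step 1: an identity for an arbitrary product law.}
Let $\pi$ be uniform on $[0,t_0-m^{-2}]$. For functions on $\{0,\dots,m\}$, consider the Hilbert norm $\|g\|^2=\int(G^2+p^{-1}E_tg^2)\,d\pi$. By (\ref{delta}) and (\ref{markov}), $\tilde\delta|g(m)|\le\|g\|$ for all $g$, where $\tilde\delta=c\,\delta_m(p)/m$. Hence there is $g_*$ with $\|g_*\|\le1$ such that
\begin{equation}\label{riesz}
\tilde\delta\,g(m)=\int\big\{G_*(t)G(t)+p^{-1}E_t(g_*g)\big\}\,d\pi(t)\quad\mbox{for all }g .
\end{equation}
Let $1<M<R$. For a law $A$ on $\{\pm1,\pm M\}$, put
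\[
F_{t,A}=tA+\tfrac12(1-t)([R]+[-R]),\qquad P_{t,A}=F_{t,A}^{\otimes m}.
\]
For a sample $\omega$, let $j(\omega)$ count the entries different from $\pm R$. Under $P_{t,A}$ this count is binomial$(m,t)$, and the law of the sample given the count does not depend on $t$. Apply (\ref{riesz}) with $g(j)$ equal to the conditional probability of $\omega$ given the count $j$. This yields
\begin{equation}\label{ident}
\tilde\delta\,A^{\otimes m}(\omega)=\int\big\{G_*(t)+p^{-1}g_*(j(\omega))\big\}P_{t,A}(\omega)\,d\pi(t).
\end{equation}

\noindent{\it Step 2: a second difference.}
For small constants $c_0,c_1>0$, define $\eta$ and $M$ by $8m^4\eta^2=c_0\tilde\delta$ and $\eta M^q=c_1$. The choice $g\equiv1$ shows that $\delta_m(p)\le\sqrt2$, so $\eta<1/2$ and $M>1$. Put
\[
A_{y,z}=(1-y-z)A_*+y[M]+z[-M],\qquad (y,z)\in[0,1/2]^2,
\]
and $A_+=A_{\eta,0}$, $A_-=A_{0,\eta}$, $A_0=A_{\eta/2,\eta/2}$. These three laws have means $\eta M$, $-\eta M$ and $0$. Their variances and their standardized absolute moments of orders $4$ and $q$ tend to one as $c_1\to0$, uniformly in $M>1$. So they satisfy (A2) when $c_1$ is small. A coordinate with law $A_\pm$ has
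\begin{equation}\label{signal}
\min(\theta^2,1)\ge c(\eta M)^2\ge c\,m^{-5}\delta_m(p)^{1-1/q}.
\end{equation}

Let $\Phi(y,z)$ be a polynomial of degree at most $m$. Taylor's formula and Markov's inequality give, with maxima over $[0,1/2]^2$,
\[
\big|\tfrac12\Phi(\eta,0)+\tfrac12\Phi(0,\eta)-\Phi(\eta/2,\eta/2)\big|
\le\frac{\eta^2}8\max|(\partial_y-\partial_z)^2\Phi|\le8m^4\eta^2\max|\Phi| .
\]
By the Hahn--Banach and Riesz theorems, the functional on the left equals $\tilde\delta\int\Phi\,d\xi$ for a signed measure $\xi$ of total variation $\|\xi\|\le c_0$. Taking $\Phi=1$ shows that $\xi$ has total mass zero. Take $\Phi(y,z)=A_{y,z}^{\otimes m}(\omega)$ and regard $\xi$ as a measure on laws. Then
\begin{equation}\label{second}
\tfrac12(A_+^{\otimes m}+A_-^{\otimes m})-A_0^{\otimes m}=\tilde\delta\int A^{\otimes m}\,d\xi(A).
\end{equation}

\noindent{\it Step 3: two close mixtures.}
Let $\zeta=\pi\otimes\xi$ and $d\lambda=G_*(t)\,d\zeta$. Both have total variation at most $c_0$. The positive and negative parts $\lambda^\pm$ have equal mass. Hence a single number $w\in[1,1+2c_0]$ makes both of the following probability laws:
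\begin{align*}
Q_1&=w^{-1}\Big\{\tfrac12(A_+^{\otimes m}+A_-^{\otimes m})+\int P_{t,A}\,d(\lambda^-+|\zeta|)\Big\},\\
Q_0&=w^{-1}\Big\{A_0^{\otimes m}+\int P_{t,A}\,d(\lambda^++|\zeta|)\Big\}.
\end{align*}
By (\ref{ident}) and (\ref{second}),
\[
w(Q_1-Q_0)(\omega)=p^{-1}g_*(j(\omega))\int P_{t,A}(\omega)\,d\zeta .
\]
The last integral is at most $\bar P(\omega)=\int P_{t,A}(\omega)\,d|\zeta|$ in absolute value, and $\bar P\le wQ_0$. Therefore
\[
\chi^2(Q_1,Q_0)\le p^{-2}\sum_\omega g_*(j(\omega))^2\bar P(\omega)
=p^{-2}\|\xi\|\int E_tg_*^2\,d\pi\le c_0/p .
\]
The total variation distance between $Q_1^{\otimes p}$ and $Q_0^{\otimes p}$ is thus at most $(e^{c_0}-1)^{1/2}$.

\medskip\noindent{\it Step 4: making the auxiliary laws null.}
The mixing measures do not depend on $R$. In each $F_{t,A}$, move mass at most $M/R$ between $R$ and $-R$ so that the mean becomes zero. As $R\to\infty$, the standardized absolute moments of orders $4$ and $q$ tend to $(1-t)^{-1}$ and $(1-t)^{1-q/2}$. The convergence is uniform in $A$ and in $t\le t_0-m^{-2}$. So for large $R$ all the modified laws satisfy (A2). The modification changes each law of the full data by at most $pmM/R$ in total variation, which tends to zero.

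Draw the $p$ coordinate laws independently from either mixing measure. The measure behind $Q_0$ gives a null population. Under the measure behind $Q_1$, each coordinate has law $A_\pm$ with probability $1/w\ge1-2c_0$. So at least half of them do, except with probability at most $4c_0$. Against alternatives with $D$ at least half the right side of (\ref{signal}), every test therefore has total error at least $1-4c_0-(e^{c_0}-1)^{1/2}$. This exceeds $\alpha$ for small $c_0$. \hfill$\Box$

\begin{lemma}\label{up}
Let $N=m-3$. Suppose that $G(1)=1$, that $G\ge0$ on $[0,1]$, and that $G^2+p^{-1}E_tg^2\le\delta^2$ on $[0,t_0]$. Then
\[
\eps^*\le m^C\big(p^{-1/2}+\delta^{1-1/q}\big).
\]
The bound is attained by (\ref{test}), possibly after modifying $g$.
\end{lemma}

\noindent{\it Proof. Step 1: normalization.} We first arrange that
\begin{equation}\label{norm}
0\le G\le1\ \mbox{ on }[0,1],\qquad \max_j|g(j)|\le\sqrt m\,p\,\delta .
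\end{equation}
If $p<t_0^{-N}$, replace $g$ by $\one\{j=N\}$ and $\delta$ by $\sqrt2/p$. The hypotheses and (\ref{norm}) then hold, and $\delta^{1-1/q}\le Cp^{-1/2}$.

If $p\ge t_0^{-N}$, let $t_*$ maximize $G$ on $[0,1]$. Keep each success independently with probability $t_*$, apply $g$, and divide by $G(t_*)\ge1$. The new mean is $G(t_*t)/G(t_*)\in[0,1]$, and the hypotheses still hold. For $j\le Nt_0$, the binomial$(N,j/N)$ probability of $j$ is at least $1/m$. For $j>Nt_0$, the binomial$(N,t_0)$ probability of $j$ decreases in $j$, so it is at least $t_0^N\ge1/p$. Since $E_tg^2\le p\delta^2$ on $[0,t_0]$, we obtain (\ref{norm}).

Increase $\delta$ if necessary so that $\eps:=\delta^{1-1/q}\ge p^{-1/2}$. It now suffices to prove $\eps^*\le m^C\eps$, and we may assume $\delta\le1$. Choose $M=\delta^{-1/(2q)}$, so that
\[
M^2\delta=M^{2-2q}=\eps,\qquad p\eps^2\ge1 .
\]
Write $G(1-u)=\sum_i d_iu^i$. Markov's inequality and (\ref{norm}) give $|d_i|\le(2N^2)^i$. Given $j$ failures, the unique unbiased estimator of $u^i$ is $\binom ji/\binom Ni$. Thus
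\begin{equation}\label{coef}
|g(N-j)|\le\sum_{i\le j}|d_i|\binom ji\le(3m^2)^j .
\end{equation}

\noindent{\it Step 2: one coordinate.}
Drop the index $k$ and write $Z$ for a generic $Z_j$. By invariance, assume $EZ^2=1$, and let $\nu=EZ$. Conditions (A1) and (A2) give $\nu^2\ge c\min(\theta^2,1)$ and $E|Z|^q\le C$. Consequently
\begin{equation}\label{trunc}
|E\psi(Z/s)-\nu/s|\le Cs^{-q}M^{1-q}=Cs^{-q}\sqrt\eps .
\end{equation}
Let $a=P(|Z|\le s)$ and $b=P(|Z|>m^4s)$, so that $a+b\le1$. Then
\begin{align}
E(W_s)&=\sum_jg(j)\binom Nja^jb^{N-j}=(a+b)^NG\Big(\frac a{a+b}\Big)\in[0,1],\label{w1}\\
E(W_s^2)&=\sum_jg(j)^2\binom Nja^jb^{N-j}\le\min\big\{E_ag^2,\ (1+9m^4b)^N\big\}.\label{w2}
\end{align}
The last bound uses (\ref{coef}), and (\ref{w1}) is read as zero if $a+b=0$. In particular, (\ref{cond}) is nonnegative for every $s$.

For $\sqrt m<s\le2\sqrt m$ we have $a\ge1-1/m$ and $b\le m^{-9}$. Since $G(1)=1$ and $|G'|\le2m^2$, (\ref{w1}) gives $E(W_s)\ge1/8$. Also
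\[
P(\sqrt m<S\le2\sqrt m)\ge\frac3{4m}E\big(Z^2\one\{|Z|\le\sqrt m\}\big)\ge\frac cm .
\]
Together with (\ref{cond}), (\ref{norm}) and (\ref{trunc}), this shows that under either hypothesis
\begin{equation}\label{alt}
E(H)\ge c\,m^{-2}\min(\theta^2,1)-C\eps,\qquad |H|\le M^2\max|g|\le\sqrt m\,p\,\eps .
\end{equation}

\noindent{\it Step 3: null moments.}
Now let $\nu=0$. Since $K\ge3$,
\[
EZ^4\le K\sigma_1^4+6\sigma_1^2\sigma_2^2+K\sigma_2^4\le K(\sigma_1^2+\sigma_2^2)^2=K .
\]
The Paley--Zygmund inequality gives
\begin{equation}\label{pz}
P(|Z|\le1/m)\le1-(1-m^{-2})^2/K\le t_0+m^{-2}.
\end{equation}
By (\ref{markov}), $G\le C\delta$ and $E_tg^2\le Cp\delta^2$ on $[0,t_0+m^{-2}]$.

Consider the mean. If $s\le m^{-5}$, then (\ref{pz}) gives $a/(a+b)\le1-b\le t_0+m^{-2}$, so (\ref{cond}) is at most $CM^2\delta=C\eps$. If $s>m^{-5}$, then (\ref{trunc}) and (\ref{w1}) bound it by $Cm^{10q}\eps$.

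Next, $E(H^2\mid S=s)=\{E\psi^2(Z/s)\}^2E(W_s^2)$. If $s\le1/m$, then $a\le t_0+m^{-2}$, and (\ref{w2}) bounds this by $CM^4p\delta^2=Cp\eps^2$. If $s>1/m$, then $E\psi^2(Z/s)\le m^2$ and $b\le m^{-6}$, and (\ref{w2}) bounds it by $Cm^4\le Cm^4p\eps^2$. Hence, under $H_0$,
\begin{equation}\label{null}
E(H)\le Cm^{10q}\eps,\qquad E(H^2)\le Cm^4p\eps^2 .
\end{equation}

\noindent{\it Step 4: the errors.}
Let $B=m^{10q+1}p\eps$ and $V=\sum_kE(H_k^2)$. By (\ref{alt}), $|H_k|\le B$. By (A3), the two sums in (\ref{test}) have variances at most $JV$ and $JB^2V$.

Under $H_0$, (\ref{null}) gives $\sum_kE(H_k)\le B$ and $V\le B^2$. The type I error is thus at most $J/(x-1)^2+1/x$ for $x>1$.

Suppose that $D\ge Cxm^2B/p$ with $C$ large. Then $\sum_kE(H_k)\ge2xB$ by (\ref{alt}). If $V\le2xB^2$, the first inequality in (\ref{test}) fails with probability at most $JV/(xB)^2\le2J/x$. If $V>2xB^2$, the second fails with probability at most $4JB^2/V\le2J/x$. A large constant $x$ makes the total error at most $\alpha$. \hfill$\Box$

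\medskip\noindent{\bf Proof of Theorem \ref{t1}.}
Let $T_N$ be the Chebyshev polynomial of degree $N$. Since $2/t_0-1=(\rho+\rho^{-1})/2$, we have $T_N(2/t_0-1)=(\rho^N+\rho^{-N})/2$. Chebyshev's extremal inequality states that every polynomial $G$ of degree at most $N$ satisfies $|G(1)|\le T_N(2/t_0-1)\max_{[0,t_0]}|G|$. Hence
\begin{equation}\label{cheb}
\delta_N(p)\ge\rho^N\quad\mbox{for all }p,
\end{equation}
and Lemma \ref{low} gives the lower bound.

For the upper bound, let $N=m-3$ and
\[
G(t)=\frac{1+T_N(2t/t_0-1)}{1+T_N(2/t_0-1)} .
\]
Then $G(1)=1$, $G\ge0$ on $[0,1]$, and $G\le4\rho^N$ on $[0,t_0]$. We can factor $T_N(2t/t_0-1)=\frac12\prod_{i\le N}\{4(t-r_i)/t_0\}$ with roots $r_i\in[0,t_0]$. Replace $t$ in the $i$th factor by the $i$th Bernoulli trial. As $4/t_0\le6$, this gives an unbiased estimator of $G$ bounded by $2(6\rho)^N$. For $p\ge36^m$, Lemma \ref{up} therefore applies with $\delta=5\rho^N$. Finally $p^{-1/2}\le\rho^m$, because $\rho>1/6$. \hfill$\Box$

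\medskip\noindent{\bf Proof of Corollary \ref{c1}.}
Let $b=\sup_{H_0}E(h)$, which we may assume finite, and let $e>0$. Reject when the average of $h$ over the coordinates exceeds $b+e$. Chebyshev's inequality gives $\eps^*\le b+2e$ for all large $p$. Apply Theorem \ref{t1} and let $e\to0$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{t2}.}
Multiplying optimal statistics computed from disjoint sets of trials shows that
\[
\delta_{N+N'}(pp')\le\delta_N(p)\,\delta_{N'}(p').
\]
By Fekete's lemma $I(\beta)$ exists, and $I(\beta)\le\log(1/\rho)$ by (\ref{cheb}). For $p'\ge p$ we have $(p/p')^{1/2}\delta_N(p)\le\delta_N(p')\le\delta_N(p)$. So $I$ is nondecreasing, and $-N^{-1}\log\delta_N(p)\to I(\beta)$ whenever $N^{-1}\log p\to\beta$.

Let $d=\lfloor(m-3)/2\rfloor$ and take an optimal statistic for $\delta_d(\sqrt p)$. The product of two independent copies has a nonnegative mean, and satisfies the hypotheses of Lemma \ref{up} with $\delta=\delta_d(\sqrt p)^2$. The two lemmas give
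\[
c\,m^{-5}\big\{p^{-1/2}+\delta_m(p)^{1-1/q}\big\}\le\eps^*\le m^C\big\{p^{-1/2}+\delta_d(\sqrt p)^{2(1-1/q)}\big\}.
\]
Since $d^{-1}\log\sqrt p\to\beta$, both sides have the stated exponent.

It remains to find its order. From now on all constants are absolute. We claim that
\begin{equation}\label{order}
c\sqrt{\beta/K}\le I(\beta)\le14\sqrt{\beta/K}\qquad(1/K\le\beta\le1/3).
\end{equation}
Define $y>0$ by $\cosh y=1+2/(K\beta)$, that is, $\sinh(y/2)=(K\beta)^{-1/2}$. Then
\[
(K\beta)^{-1/2}\le y\le2(K\beta)^{-1/2}\le2 .
\]

For the upper bound in (\ref{order}), let $g$ attain $\delta=\delta_N(e^{\beta N})$, and put $t=t_0-\beta\ge1/3$. For complex $z$, the Cauchy--Schwarz inequality gives
\[
|G(z)|^2\le E_tg^2\,\Big(\frac{|z|^2}t+\frac{|1-z|^2}{1-t}\Big)^N
\le\delta^2e^{\beta N}\Big(1+\frac{|z-t|^2}{t(1-t)}\Big)^N .
\]
Substitute $z=t_0-\beta/2+\beta(v+v^{-1})/4$. On $|v|=1$ we have $z\in[t_0-\beta,t_0]$, so $|G(z)|\le\delta$. On $|v|=e^2$ we have $|z-t|\le3\beta$. As $t(1-t)\ge\beta/3$, this gives $|G(z)|\le\delta e^{14\beta N}$ there. The point $v=e^y$ corresponds to $z=1$. Hadamard's three circles theorem yields $1\le\delta e^{7\beta Ny}$, which proves the upper bound.

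For the lower bound, let $\ell=\lceil2/\beta\rceil\le3/\beta$ and $d=\lfloor c_2\beta N\rfloor$, with $c_2$ small. Put
\[
P(t)=t^{\ell d}\,T_d\Big(1+\frac{2(t-t_0)}\beta\Big)=\frac12\prod_{i=1}^d\frac{4(t-r_i)\,t^\ell}\beta,
\qquad r_i\in[t_0-\beta,t_0].
\]
Write $u=(1-t)/\beta$, so that $t^\ell\le e^{-2u}$. On $[t_0-\beta,t_0]$ we have $|P|\le1$. On $[0,t_0-\beta]$, the bound $|T_d(z)|\le(2|z|)^d$ for real $|z|\ge1$ gives $|P|\le(4ue^{-2u})^d\le1$. Also $P(1)=\cosh(dy)$.

Estimate the $i$th factor without bias from its own $2\ell$ trials. Use the average of $\ell$ of them for $t$, and the product of the others for $t^\ell$. Since $|t-r_i|\le\beta(u+2)$, this estimator has second moment at most
\[
16\{(u+2)^2+u/2\}e^{-2u}\le C_0 .
\]
Choose $c_2$ so that $2\ell d\le N$ and $C_0^d\le e^{\beta N}$. Dividing the resulting estimator of $P$ by $P(1)$ gives $\delta_N(e^{\beta N})\le\sqrt2/\cosh(dy)$. Hence $I(\beta)\ge c_2\beta y$, and (\ref{order}) follows.

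This settles the range $1/K\le\beta\le1/3$, where $\sqrt{\beta/K}\le\beta$. For $\beta\le1/K$, the choice $g=\one\{j=N\}$ gives $I(\beta)\ge\frac12\log(1/t_0)\ge\beta/2$, so the exponent has order $\beta$. For $\beta\ge1/3$,
\[
c/\sqrt K\le I(1/3)\le I(\beta)\le\log(1/\rho)\le C/\sqrt K,
\]
so the exponent has order $1/\sqrt K$. \hfill$\Box$

\vspace{0.5cm}\noindent{\bf References}\footnotesize
\begin{description}
\item Bahadur, R. R. and Savage, L. J. 1956. The nonexistence of certain statistical procedures in nonparametric problems, Annals of Mathematical Statistics, 27, 1115--1122.
\item Bai, Z. and Saranadasa, H. 1996. Effect of high dimension: by an example of a two sample problem, Statistica Sinica, 6, 311--329.
\item Chen, S. X. and Qin, Y.-L. 2010. A two-sample test for high-dimensional data with applications to gene-set testing, Annals of Statistics, 38, 808--835.
\item Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. 2016. Sub-Gaussian mean estimators, Annals of Statistics, 44, 2695--2725.
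\item Fan, J., Hall, P. and Yao, Q. 2007. To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? Journal of the American Statistical Association, 102, 1282--1288.
\item Feng, L. and Sun, F. 2015. A note on high dimensional two sample mean test, arXiv:1502.05455.
\item Feng, L., Zou, C., Wang, Z. and Zhu, L. 2015. Two-sample Behrens--Fisher problem for high-dimensional data, Statistica Sinica, 25, 1297--1312.
\item Gregory, K. B., Carroll, R. J., Baladandayuthapani, V. and Lahiri, S. N. 2015. A two-sample test for equality of means in high dimension, Journal of the American Statistical Association, 110, 837--849.
\item Hoeffding, W. 1977. Some incomplete and boundedly complete families of distributions, Annals of Statistics, 5, 278--291.
\item Kock, A. B. and Preinerstorfer, D. 2023. A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations, arXiv:2310.12863.
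\item Moitra, A. and Saks, M. 2013. A polynomial time algorithm for lossy population recovery, Proceedings of the 54th IEEE Symposium on Foundations of Computer Science.
\item Park, J. and Ayyala, D. N. 2013. A test for the mean vector in large dimension and small samples, Journal of Statistical Planning and Inference, 143, 929--943.
\item Polyanskiy, Y., Suresh, A. T. and Wu, Y. 2017. Sample complexity of population recovery, Proceedings of the Conference on Learning Theory.
\item Polyanskiy, Y. and Wu, Y. 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.
\item Shu, H. and Zhu, T. 2026. Joint multiplier bootstrap with leave-out standardization for growing-order U-statistics and maxima, arXiv:2612.46431.
\item Srivastava, M. S., Katayama, S. and Kano, Y. 2013. A two sample test in high dimensional data, Journal of Multivariate Analysis, 114, 349--358.
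\item Wu, Y. and Yang, P. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen, Annals of Statistics, 47, 857--883.
\end{description}
\end{document}
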